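\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=28mm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{xpl}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\dR}{\mathbb{R}}
\newcommand{\dZ}{\mathbb{Z}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\te}{\theta}
\newcommand{\Te}{\Theta}
\newcommand{\la}{\lambda}
\newcommand{\ep}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HYP}[1]{\textbf{(A#1)}}

\title{\textsf{On the strong consistency of nonparametric maximum likelihood\\
in high-dimensional linear models}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $p$ coefficients of a linear model with standard Gaussian noise are drawn
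independently from an unknown law, which is estimated by maximizing the
marginal likelihood over all probability measures on the line. We consider
designs with bounded norm and a restricted isometry property on vectors that
are constant off a small set. For these, the estimator is exponentially
consistent at every law if and only if the model stays identifiable, on the
exponential scale, when a few coefficients are made nuisance parameters. We
deduce strong consistency at every law, with no support or moment condition,
for well-conditioned designs, and for nondegenerate sub-Gaussian designs whose
number of rows is any positive fraction of $p$. For laws of finite variance,
the two conditions on the design suffice. Earlier results required a known
compact support.
\end{abstract}

\section{Introduction}

Kiefer and Wolfowitz \cite{KW} adapted the method of Wald \cite{Wald} to show
that the law of unobserved i.i.d.\ parameters can be recovered by maximum
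likelihood, under an integrability condition. Building on Wang \cite{Wang},
Pfanzagl \cite{Pf} removed this condition. Chafa\"\i{} and Concordet \cite{CC},
who were motivated by inverse problems, isolated the mechanism: a wrong
parameter is compared with its image under a contraction, instead of with the
truth. In these works each latent variable has its own observation, so that
the log-likelihood is concave and is a sum of independent terms.

Both properties disappear when the latent variables are mixed by a matrix
before being observed. This is the situation of empirical Bayes regression,
where one observes
\begin{equation}\label{eq:model}
Y=XZ+W.
\end{equation}
Here $X$ is a known $n\times p$ matrix, $W$ is standard Gaussian in $\dR^n$,
and $Z_1,\dots,Z_p$ are i.i.d.\ with unknown law $\te^*$, independent of $W$.
Consistency of the nonparametric maximum likelihood estimator of $\te^*$ was
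proved by Mukherjee, Sen and Sen \cite{MSS} for well-conditioned designs. Fan,
Guan, Shen and Wu \cite{FGSW} proved it under a condition which covers
sub-Gaussian designs with $n$ proportional to $p$. In both articles, $\te^*$
and the estimator are confined to a known compact interval.

We prove the counterpart of Pfanzagl's theorem for \eqref{eq:model}. The
likelihood is maximized over all laws on $\dR$. Under two conditions on the
design, a norm bound and a restricted isometry property, Theorem \ref{th:main}
reduces consistency to an identifiability condition on pairs of laws, and shows
that this condition is necessary for exponential consistency at every law. We
verify it for \emph{every} $\te^*$, however heavy its tails, for
well-conditioned designs and for sub-Gaussian designs with $n$ proportional to
$p$. When $\te^*$ has finite variance, we show that it follows from the two
conditions on the design. To our knowledge, consistency of the unrestricted
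estimator in these settings was not known even for bounded $\te^*$.

The main difficulty is that a competing law may put atoms anywhere after seeing
$Y$, and that each atom may affect all the observations. We therefore compare
competitors with the \emph{empirical law of the unobserved coefficients}. Given
this law, $Y$ lies in a tube whose low-dimensional sections have small volume,
and this bounds what free atoms can gain. A contraction in the spirit of
\cite{CC} limits the number of coordinates which use such atoms.

Several ingredients are borrowed. The comparison with the empirical law comes
from compound decision theory, see \cite{JZ}. Integrating a maximized
likelihood is due to Shtarkov \cite{Sh}, and sorting sequences by their pattern
of repetitions is the device of \cite{OSZ}. Tests are used as in Schwartz
\cite{Sc}. Identifying $\te^*$ through statistics of the form ``$Z_j$ plus
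Gaussian noise'' is the approach of \cite{FGSW}, and goes back to debiased
estimators such as \cite{JM}.

Let $\Te$ be the set of probability measures on $\dR$, with the Prohorov
topology. For each $p$ we are given a model \eqref{eq:model}. The matrix $X$
may be random, independent of $(Z,W)$, and the dependence between different
values of $p$ is arbitrary. Let $\varphi$ be the standard Gaussian density on
$\dR^n$, and set
$$
f_\te(y):=\int\varphi(y-Xz)\,d\te^{\otimes p}(z),
\qquad M_p(\te):=\frac1p\log f_\te(Y).
$$
We write $P_\te$ for the law with density $f_\te$, which is conditional on $X$,
and $\chi_\te$ for the characteristic function of $\te$. As in \cite{Pf,CC},
estimators $\widehat\te_p$ are \emph{asymptotic maximum likelihood estimators}
when $\sup_\Te M_p-M_p(\widehat\te_p)\to0$ a.s., and are \emph{strongly
consistent} when $\widehat\te_p\to\te^*$ a.s.

A sequence of events holds \emph{with overwhelming probability} (w.o.p.) when,
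for some $c>0$, the complements have probability at most $e^{-cp}$ for large
$p$. Maximum likelihood is \emph{exponentially consistent at $\te^*$} when,
$\te^*$ being the true law, for each neighborhood $U$ of $\te^*$ there is $c>0$
such that
\begin{equation}\label{eq:ec}
\sup_{\Te\setminus U}M_p<\sup_\Te M_p-c\qquad\text{w.o.p.}
\end{equation}
By the Borel--Cantelli lemma, this makes every sequence of asymptotic maximum
likelihood estimators strongly consistent.

For $S\subset\{1,\dots,p\}$, let $\dR^S$ be the space of vectors supported in
$S$. A set or a function on $\dR^n$ is \emph{$S$-invariant} when it is
unchanged by translations in $X\dR^S$. Two laws $\te,\te'$ are \emph{separated}
when there is $\gamma>0$ such that, w.o.p., $X$ has the following property: for
each $S$ with $|S|\le\gamma p$, some $S$-invariant Borel set $\cG_S$ satisfies
\begin{equation}\label{eq:sep}
P_\te(\cG_S^c)+P_{\te'}(\cG_S)\le e^{-\gamma p}.
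\end{equation}
In words, the two laws can be told apart when the coefficients in $S$ are
arbitrary. We often use that, for any $\la>0$, there are at most $e^{\la p}$
sets $S$ with $|S|\le\gamma p$ once $\gamma$ is small.

\begin{xpl}[Gaussian mixtures]
The case $X=I$ is the Gaussian location mixture. Suppose that $\te^*$ has a
density of order $|z|^{-1}(\log|z|)^{-3/2}$ at infinity. Then
$pM_p(\te^*)\le Cp-\max_j\log|Y_j|$, and the maximum exceeds $p^{3/2}$ with
probability tending to one. The empirical law of $Y$ shows that
$\sup_\Te M_p\ge-\log p-1$. Hence $\sup_\Te M_p-M_p(\te^*)\to\infty$ in
probability, and $\te^*$ cannot serve as a benchmark for the likelihood.
\end{xpl}

\section{Main result and first Corollary}

\begin{thm}\label{th:main}
Assume that for some constants $K\ge1$ and $\kappa\in(0,1)$, the following hold
w.o.p.
\begin{enumerate}
\item[\HYP1] $\|Xv\|\le K\|v\|$ for every $v\in\dR^p$;
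\item[\HYP2] $\|Xv\|\ge\|v\|/K$ for every $v\in\dR^p$ which is constant outside
some set of at most $\kappa p$ coordinates.
\end{enumerate}
If $\te^*\in\Te$ is separated from every other element of $\Te$, then maximum
likelihood is exponentially consistent at $\te^*$. Conversely, if it is
exponentially consistent at two distinct laws, then these laws are separated.
\end{thm}

\begin{proof}
See Section \ref{se:proof}.
\end{proof}

We shall use \HYP1 and \HYP2 in the following form. If all but $\kappa p$
coordinates of $v$ lie within $T$ of a common value, then
\begin{equation}\label{eq:stab}
\|v\|\le K\|Xv\|+2K^2T\sqrt p.
\end{equation}
Indeed, $v$ is within $T\sqrt p$ of a vector to which \HYP2 applies.

Projecting $Y$ on the range of $X$ multiplies $f_\te$ by a factor free of
$\te$. This affects neither \eqref{eq:ec} nor separation. We thus assume
$n\le p$, except in Corollary \ref{co:random}.

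\begin{rem}[About the constant vector]
Condition \HYP2 is a lower restricted isometry bound in the sense of Cand\`es
and Tao \cite{CT}, extended to the direction $\one=(1,\dots,1)$. Separate lower
bounds for sparse vectors and for $\one$ would not do. Let $X$ be the
orthogonal projection whose kernel is spanned by $\one-\sqrt p\,e_1$. It
satisfies both bounds. However, with
$\mu_p:=(1-1/p)\delta_1+(1/p)\delta_{1-\sqrt p}$, one has
$f_{\te*\mu_p}\ge f_\te/(ep)$ for all $\te$. If $(\widehat\te_p)$ maximizes the
likelihood asymptotically, then so does $(\widehat\te_p*\mu_p)$, and at most
one of these two sequences is consistent.
\end{rem}

The next statement removes the compactness assumption from the setting of
\cite{MSS}. For $X=I$, it gives back Pfanzagl's theorem for Gaussian mixtures.

\begin{cor}[Well-conditioned designs]\label{co:well}
Assume that $\|v\|/K\le\|Xv\|\le K\|v\|$ for all $v\in\dR^p$. Then maximum
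likelihood is exponentially consistent at every $\te^*\in\Te$.
\end{cor}

\begin{proof}
Let $\te\ne\te'$, and pick $t$ with $\chi_\te(t)\ne\chi_{\te'}(t)$. The least
squares estimator is $\widetilde Z=Z+\xi$, where $\xi$ is centered Gaussian,
independent of $Z$, with covariance at most $K^2I$. For $|S|\le p/2$, the
statistic $p^{-1}\sum_{j\notin S}e^{it\widetilde Z_j}$ is $S$-invariant. Its
mean under $\te$ is $g\chi_\te(t)$, where $g\ge\frac12e^{-t^2K^2/2}$ does not
depend on $\te$. It is w.o.p.\ within any fixed $\ep>0$ of its mean, uniformly
in $S$, by Hoeffding's inequality given $\xi$ and Gaussian concentration in
$\xi$. Hence $\te$ and $\te'$ are separated.
\end{proof}

\section{Underdetermined designs}

We need two standard inequalities. In a product of $N$ probability spaces, two
events at Hamming distance at least $d$ satisfy, see \cite{Ma},
\begin{equation}\label{eq:blow}
\dP(E)\dP(E')\le e^{-d^2/N}.
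\end{equation}
Next, let $V_1,\dots,V_m$ be i.i.d.\ sub-Gaussian vectors in $\dR^d$. By
\cite[Theorem 5.39 and Remark 5.40]{Ve}, with probability at least $1-2e^{-x}$,
\begin{equation}\label{eq:cov}
\Big\|\frac1m\sum_iV_iV_i^\top-\dE V_1V_1^\top\Big\|
\le C\Big(\sqrt{\frac{d+x}m}+\frac{d+x}m\Big),
\end{equation}
where $C$ depends only on the sub-Gaussian constant.

\begin{cor}[Random designs]\label{co:random}
Let $X$ have i.i.d.\ rows $\Xi_1/\sqrt p,\dots,\Xi_n/\sqrt p$. Assume that for
some constant $K_0$ and all unit vectors $u$,
$$
\dE\exp\big(\langle\Xi_1,u\rangle^2/K_0\big)\le2,\qquad
\dE\langle\Xi_1,u\rangle^2\ge1/K_0,\qquad 1/K_0\le n/p\le K_0.
$$
Then maximum likelihood is exponentially consistent at every $\te^*\in\Te$.
\end{cor}

\begin{proof}
Take three disjoint blocks of $m:=\lfloor n/3\rfloor$ rows, numbered $0,1,2$.
Inequality \eqref{eq:cov} gives \HYP1. With a union bound over the spaces
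$\dR\one+\dR^S$, it also gives \HYP2 for the block $X^0$, hence for $X$, if
$\kappa$ is small.

Let $\te\ne\te'$. Pick $t$ with $\chi_\te(t)\ne\chi_{\te'}(t)$, and $T$ such
that both laws give mass at most $\kappa/8$ to $\{|z|>T\}$. Let $\rho>0$ be
small, let $|S|\le\rho p$, let $J$ be a set of $\lceil\rho p\rceil$ indices
outside $S$, and put $S':=S\cup J$. The estimates below hold under both laws
and uniformly in $S$. The constants $C$ do not depend on $\rho$.

\emph{Removing the large coefficients.} Let $\widehat z$ be the first point, in
a fixed enumeration of $\mathbb Q^p$, which has at most $\kappa p/4$
coordinates outside $[-T,T]$ and satisfies
$\mathrm{dist}(Y^0-X^0\widehat z,X^0\dR^{S'})<3\sqrt m$. Such a point exists
w.o.p., and we set $\widehat z:=0$ otherwise. It does not depend on $Z_{S'}$.
Let $D$ be equal to $Z-\widehat z$ outside $S'$ and to zero on $S'$. By
\eqref{eq:stab} for $X^0$, we have $\|D\|\le C\sqrt p$ w.o.p. We condition on
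$X^0$, $W^0$ and $(Z_j)_{j\notin S'}$, and assume this bound.

\emph{Two noisy copies of $Z_J$.} With $\Sigma:=\dE\Xi_1\Xi_1^\top$, put
$$
U_i:=(\Sigma^{-1}\Xi_i)_{S'},\qquad r_i:=\langle\Xi_i,D\rangle/\sqrt p+W_i.
$$
These are sub-Gaussian, with $\dE U_ir_i=0$ and $\dE U_i\Xi_{i,S'}^\top=I$. For
each of the blocks $1$ and $2$, summing over its rows, define
$\Gamma:=m^{-1}\sum_iU_i\Xi_{i,S'}^\top$, $\xi:=\sqrt p\,m^{-1}\sum_iU_ir_i$,
and
$$
\widetilde Z:=\Gamma^{-1}\frac{\sqrt p}m\sum_iU_i
\Big(Y_i-\sum_{j\notin S'}X_{ij}\widehat z_j\Big)=Z_{S'}+\Gamma^{-1}\xi,
$$
with $\widetilde Z:=0$ if $\Gamma$ is singular. The statistic $\widetilde Z_J$
is $S$-invariant. By \eqref{eq:cov} for $(U_i,\Xi_{i,S'},r_i)$, w.o.p.\
$\|\Gamma-I\|\le C\sqrt\rho$ and $\|\xi\|\le C\sqrt{\rho p}$. The average over
$J$ of $|\widetilde Z_j-Z_j-\xi_j|$ is then at most $C\sqrt\rho$. Set
$$
Q_\pm:=\frac1{|J|}\sum_{j\in J}e^{it(\widetilde Z^1_j\pm\widetilde Z^2_j)/2},
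\qquad
B_\pm:=\frac1{|J|}\sum_{j\in J}e^{it(\xi^1_j\pm\xi^2_j)/2}.
$$
Since $Z_J$ is independent of $(\xi^1,\xi^2)$, Hoeffding's inequality gives,
w.o.p.\ under $\te$,
$$
|Q_--B_-|+|Q_+-\chi_\te(t)B_+|\le C\sqrt\rho,
$$
and likewise under $\te'$. By Lyapunov's central limit theorem,
$\dE B_\pm=g+o(1)$, where
$g:=|J|^{-1}\sum_{j\in J}\exp(-t^2\mathrm{Var}(\xi_j)/4)$. Moreover
$g\ge g_0$ for some $g_0>0$ free of $\rho$.

\emph{Concentration.} Given $\ep>0$, a union bound provides $\delta>0$ such
that w.o.p.\ the matrix with rows $U_i$ has norm at most $C\sqrt p$, and any
$\delta p$ of the $r_i^2$ sum to at most $\ep^2\rho p$. For two outcomes in
this event which differ in at most $\delta p$ of the pairs $(\Xi_i,W_i)$, the
vectors $\xi$ differ by at most $C\ep\sqrt{\rho p}$, and $B_\pm$ differs by at
most $C\ep$. By \eqref{eq:blow}, the real and imaginary parts of $B_\pm$ are
w.o.p.\ within $C\ep$ of their medians. As they are bounded,
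$|B_\pm-g|\le C\ep$ w.o.p.

For small $\rho$ and $\ep$, the region
$\{|Q_+-\chi_\te(t)Q_-|<g_0|\chi_\te(t)-\chi_{\te'}(t)|/2\}$ therefore has
error probabilities at most $e^{-cp}$ on average over $X$. Markov's inequality
and a union bound over $|S|\le\gamma p$ give \eqref{eq:sep} for small $\gamma$.
\end{proof}

When $\te^*$ has a variance, no randomness is needed in the design.

\begin{cor}[Restricted isometries]\label{co:rip}
Under \HYP1 and \HYP2 alone, maximum likelihood is exponentially consistent at
every $\te^*$ with finite variance.
\end{cor}

\begin{proof}
Fix $X$. Let $\te\ne\te'$ have variances $v\le v'\le\infty$, with $v<\infty$.
We show that they are separated, with constants that depend on $X$ only through
$K$ and $\kappa$.

Let $\psi$ be $1$-Lipschitz on $\dR^n$, and let $Z^0$ have independent
coordinates, each confined to an interval of length $2T_0$. Changing $d$ of
them moves $XZ^0$ by at most $2KT_0\sqrt d$. Hence \eqref{eq:blow} and Gaussian
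concentration show that $\psi(XZ^0+W)$ has variance $o(p)$ and that, for each
$\ep>0$,
\begin{equation}\label{eq:lip}
|\psi(XZ^0+W)-\dE\psi(XZ^0+W)|\le\ep\sqrt p\qquad\text{w.o.p.},
\end{equation}
with constants depending only on $\ep,T_0,K$.

For $|S|\le\kappa p/4$, we shall build $S$-invariant $1$-Lipschitz functions
$\psi_S$ with the following property.
\begin{itemize}
\item[$(*)$] For each small $\eta>0$, w.o.p.\ under $\te$, there is a set $O$
with $|O|\le\eta p$ such that $\psi_S(Y)<0$ for all $S\supset O$ with
$|S|\le3\eta p$. The same holds under $\te'$ with $\psi_S(Y)>0$.
\end{itemize}
This is enough. For $|S_0|\le\eta p$, let $\cG_{S_0}$ be the set of $y$ for
which some $O$ with $|O|\le\eta p$ satisfies $\psi_S(y)<0$ for all
$S\supset O\cup S_0$ with $|S|\le3\eta p$. This set is $S_0$-invariant and
contains the event of $(*)$ for $\te$. It misses the event for $\te'$, with its
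set $O'$, as one sees by taking $S=O\cup O'\cup S_0$.

\emph{Truncation.} Suppose that $\dE_\te\psi_S(Y)\le-c_0\sqrt p$ for all $S$.
We claim that $(*)$ holds for $\te$. Choose $T_0$ with
$K^2\dE[Z_1^2;|Z_1|>T_0]\le c_0^2/64$, and let $Z^0_j:=Z_j1_{|Z_j|\le T_0}$.
Replacing $Z$ by $Z^0$ changes $\dE\psi_S$ by at most $c_0\sqrt p/8$. By
\eqref{eq:lip} and a union bound, for small $\eta$, w.o.p.\
$\psi_S(XZ^0+W)\le-c_0\sqrt p/2$ for all $|S|\le3\eta p$. Now choose $T$ with
$\te(|z|>T)\le\eta/2$, and let $O:=\{j:|Z_j|>T\}$. By Hoeffding's inequality,
w.o.p.\ $|O|\le\eta p$ and $K^2\sum_{j\notin O}(Z_j-Z_j^0)^2\le c_0^2p/16$. The
claim follows by $S$-invariance. In the same way, $(*)$ holds for $\te'$ if
$v'<\infty$ and $\dE_{\te'}\psi_S(Y)\ge c_0\sqrt p$.

\emph{Different variances.} Choose $v<v_1<v_2<v_3<v'$. Let $\Pi$ be the
orthogonal projection whose kernel is $X(\dR\one+\dR^S)$, and let $s$ be the
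squared Hilbert--Schmidt norm of $\Pi X$. By \HYP2, $\Pi X$ is bounded below by
$1/K$ on a space of dimension at least $\kappa p/2$. Thus
$\kappa p/(2K^2)\le s\le K^2p$. Set
$$
\psi_S(y):=\|\Pi y\|-(v_1s+\mathrm{tr}\,\Pi)^{1/2}.
$$
Since $\dE_\te\|\Pi Y\|^2=vs+\mathrm{tr}\,\Pi$, truncation applies to $\te$.
Under $\te'$, take $T_0$ large, and condition on the positions and values of
the coordinates outside $[-T_0,T_0]$. W.o.p.\ these form an arbitrarily small
proportion, and the others are independent with variance at least $v_3$. So the
conditional mean of $\|\Pi Y\|^2$ is at least $v_2s+\mathrm{tr}\,\Pi$. The
variance bound, \eqref{eq:lip} and a union bound give $(*)$ for $\te'$, with
$O=\emptyset$.

\emph{Equal variances, different means.} By \HYP2, the component of $X\one$
orthogonal to $X\dR^S$ has length at least $\sqrt{p-|S|}/K$. Take for $\psi_S$
the coordinate along this vector, suitably signed and centered, and apply
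truncation.

\emph{Equal variances and means.} For $|S'|\le\kappa p$, let $D$ be the
projection on the coordinates outside $S'$, and let $G:=(X^\top X+D)^{-1}$. As
$\|u\|\le K\|Xu\|+(K^2+1)\|Du\|$ for all $u$, we have $\|G\|\le C_0$ with $C_0$
depending only on $K$. Fix $\ep>0$, and a set $J$ of $\lceil\rho p\rceil$
indices outside $S$. Start from $S':=S\cup J$. If more than $\ep|J|$ rows
$j\in J$ have an entry $|G_{jk}|>\ep$ with $k\notin S'$, add to $S'$ one such
$k$ for each of these rows. Let $\Delta$ be the projection on the added
coordinates. The new matrix is $(G^{-1}-\Delta)^{-1}\succeq G+G\Delta G$, so
that $\sum_{j\in J}G_{jj}$ increases by at least $\ep^3|J|$. The procedure thus
stops within $C_0/\ep^3$ steps, and $|S'|\le\kappa p$ throughout if $\rho$ is
small.

For the final $S'$, let $\widetilde Z:=GX^\top Y$. For $j\in J$, the coordinate
$$
\widetilde Z_j=Z_j-\sum_{k\notin S'}G_{jk}Z_k+(GX^\top W)_j
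$$
is $S$-invariant. The error $\widetilde Z_j-Z_j$ is independent of $Z_j$. It
has the same mean $m_j$ and the same variance $w_j\le C$ under both laws, with
$C$ free of $\ep$. Pick $t$ with $\chi_\te(t)\ne\chi_{\te'}(t)$. For all but
$\ep|J|$ indices $j$, the weights $G_{jk}$ in the sum are at most $\ep$ in
modulus. By Lindeberg's theorem, the characteristic function of the error is
then $e^{itm_j-t^2w_j/2}+o(1)$, uniformly, as $\ep\to0$. For small $\ep$, the
means of $|J|^{-1}\sum_{j\in J}e^{it(\widetilde Z_j-m_j)}$ under $\te$ and
$\te'$ therefore differ by at least a positive constant. This statistic is
$C'/\sqrt p$-Lipschitz in $Y$. A suitable real part of it, rescaled and
centered, is the required $\psi_S$.
\end{proof}

\begin{rem}[Scope]
We do not know whether \HYP1 and \HYP2 alone separate two laws which both have
infinite variance. By Theorem \ref{th:main}, this is all that is missing to
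remove the moment condition from Corollary \ref{co:rip}. Throughout, the noise
variance is known, and we give no rate of convergence.
\end{rem}

\section{Proof of main result}\label{se:proof}

We work conditionally on a matrix $X$ which satisfies \HYP1 and \HYP2, and $p$
is large. The constants are chosen in the following order.

First, $\la\in(0,1/16]$ is given, and $h:=\la/K$. Next,
$\eta_1\le\min(\la,\kappa/2)$ is such that there are at most $e^{\la p}$ sets
of size at most $\eta_1p$, and $T$ is such that $\te^*(|z|>T-1)\le\eta_1/2$.
Last, $\eta\in(0,\eta_1]$ is small enough, in terms of $\la,K,T$, for Lemmas
\ref{le:emp}, \ref{le:sec} and \ref{le:free} to hold.

For $\te\in\Te$, let $\te_h$ be the law obtained by rounding at random to one
of the two neighboring points of $h\dZ$, in such a way that the rounding error
has conditional mean zero. Each $\te_h(\{x\})$ is the $\te$-integral of a
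continuous function with compact support.

\begin{lem}[Rounding]\label{le:round}
For every $\te\in\Te$ and every Borel set $\cG$, one has
$f_\te\le e^{\la p}f_{\te_h}$ and $P_{\te_h}(\cG)\le e^{\la p}P_\te(\cG)^{1/2}$.
\end{lem}

\begin{proof}
Given $z$, rounding moves $Xz$ by a centered vector $\delta$ with
$\|\delta\|\le\la\sqrt p$. Jensen's inequality gives
$\dE\varphi(r-\delta)\ge\varphi(r)e^{-\la^2p/2}$. For fixed $\delta$, the
Cauchy--Schwarz inequality gives
$\dP(x+\delta+W\in\cG)\le e^{\|\delta\|^2/2}\dP(x+W\in\cG)^{1/2}$. It remains
to integrate in $z$.
\end{proof}

Let $\overline Z$ be obtained by rounding each $Z_j$ to the nearest point of
$h\dZ$, and let $\nu$ be the empirical law of its coordinates. Let $A$ be the
support of $\nu$ together with $0$, and $N:=|A|$. Let $\cT$ be the set of
rearrangements of $\overline Z$, and define the tube
$$
\cY:=\{y\in\dR^n:\mathrm{dist}(y,X\cT)\le3\sqrt p\}.
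$$
All these objects are functions of $\nu$. We call $\nu$ \emph{regular} when
$N\le\eta p$ and $\nu(|z|>T)\le\eta_1$. In that case, with $R_0:=3+KT$,
\begin{equation}\label{eq:tube}
\cY\subset\{y:\ \|y-X\zeta\|\le R_0\sqrt p\ \text{ for some }\zeta\in A^p
\text{ with }|\mathrm{supp}\,\zeta|\le\eta_1p\}.
\end{equation}

\begin{lem}[The empirical law]\label{le:emp}
Let $\Psi\ge0$ be a Borel function on $\dR^n$, which may depend on $p$ and $X$.
W.o.p., $\nu$ is regular, $Y\in\cY$, and
$$
f_\nu(Y)\ge p^{-\eta p/4},\qquad
\Psi(Y)\le e^{3\la p}f_\nu(Y)\int_\cY\Psi(y)\,dy.
$$
\end{lem}

\begin{proof}
For $T'$ large, Hoeffding's inequality shows that w.o.p.\ at most $\eta p/8$
coordinates of $\overline Z$ lie outside $[-T',T']$, and at most $\eta_1p$
outside $[-T,T]$. Then $\nu$ is regular. Moreover, $\nu$ maximizes
$\tau\mapsto\tau^{\otimes p}(\overline Z)$. Take for $\tau$ the average of
$\nu$ and the uniform law on $h\dZ\cap[-T',T']$. This gives
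$\nu^{\otimes p}(\overline Z)\ge C^{-p}p^{-\eta p/8}$.

W.o.p.\ $\|W\|\le2\sqrt p$. Since $\delta:=X(Z-\overline Z)$ has norm at most
$\la\sqrt p/2$, we then have $\|Y-X\overline Z\|\le3\sqrt p$. Hence $Y\in\cY$,
and the lower bound on $f_\nu(Y)$ follows.

Given $\nu$, the vector $\overline Z$ is uniform on $\cT$. Under
$\nu^{\otimes p}$, the set $\cT$ is the most likely of at most
$\binom{p+N}{N}$ type classes, see \cite[Section 11.1]{CoT}. For regular $\nu$
and small $\eta$, this gives $1/|\cT|\le e^{\la p/2}\nu^{\otimes p}(z)$ on
$\cT$. Also $\varphi(r-\delta)\le e^{3\la p/2}\varphi(r)$ when
$\|r\|\le3\sqrt p$. Thus, given a regular $\nu$, the law of $Y$ restricted to
the event $\{\|W\|\le2\sqrt p\}$ has density at most $e^{2\la p}f_\nu1_\cY$.
Markov's inequality for $\Psi(Y)/f_\nu(Y)$ ends the proof.
\end{proof}

The next bound depends on the number of points of $A$, and not on their
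location. This is why no moment of $\te^*$ is needed.

\begin{lem}[Sections]\label{le:sec}
If $\nu$ is regular, then every affine subspace $H\subset\dR^n$ of dimension
$r\le2\eta p$ satisfies $\mathrm{vol}_r(\cY\cap H)\le e^{2\la p}N^r$.
\end{lem}

\begin{proof}
We may assume $r\ge1$. Split the right side of \eqref{eq:tube} into at most
$e^{\la p}$ pieces, according to the support $I$ of $\zeta$. For fixed $I$,
write $y=Xu+w$ with $u\in\dR^I$ and $w\perp X\dR^I$. Let $\Lambda y\in\dR^n$
list the coordinates of $u$ on $I$, followed by those of $w$ in an orthonormal
basis. The singular values of $\Lambda$ lie in $[1/K,K]$, and $\Lambda$ maps
the piece into the $KR_0\sqrt p$-neighborhood of $A^n$.

By the Cauchy--Binet formula, the volume of a subset of an $r$-dimensional
affine space is at most the sum of the volumes of its $\binom nr$ coordinate
projections. Here each projection is covered by $N^r$ balls of radius
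$KR_0\sqrt p$. The unit ball of $\dR^r$ has volume at most $(2\pi e/r)^{r/2}$.
The piece thus contributes at most
$$
K^r\Big(\frac{ep}r\Big)^rN^r\Big(\frac{2\pi eK^2R_0^2\,p}r\Big)^{r/2},
$$
which is at most $e^{\la p}N^r$ for small $\eta$.
\end{proof}

Put $\varphi_\la(x):=\varphi(x)e^{\la\|x\|^2}$. For a set $S$ of indices and an
affine subspace $F\subset\dR^n$, define
$$
\Phi_{S,F}(y):=\sup_{m\in F}\ \sup_\rho\sum_{b\in(h\dZ)^S}
\rho^{\otimes S}(b)\,\varphi_\la(y-m-Xb),
$$
where $\rho$ runs over all sub-probabilities on $h\dZ$. By \HYP2, for any $x$
there is $b_0\in\dR^S$ such that $\|x-Xb\|\ge\|b-b_0\|/K$ on $\dR^S$, provided
that $|S|\le\kappa p$. Consequently
\begin{equation}\label{eq:gauss}
\sum_{b\in(h\dZ)^S}e^{-\la\|x-Xb\|^2}\le C_1^{|S|},
\qquad C_1:=1+\frac Kh\sqrt{\frac\pi\la}.
\end{equation}

\begin{lem}[Free atoms]\label{le:free}
Let $\nu$ be regular, $|S|\le\eta p$, $\dim F\le\sqrt p$ and $m\in F$. Let
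$\cG$ be a Borel set which is invariant under translations in $X\dR^S+(F-F)$.
Then
$$
\int_{\cY\cap\cG}\Phi_{S,F}(y)\,dy\le e^{7\la p}\,\dP(m+W\in\cG)^{1/2}.
$$
\end{lem}

\begin{proof}
Let $s:=|S|$. For a partition $\pi$ of $S$, let $V_\pi\subset\dR^S$ be the
space of vectors which are constant on its blocks, and let $H_\pi:=F+XV_\pi$.
If the level sets of $b$ form the partition $\pi$, then for every $\rho$,
$$
\rho^{\otimes S}(b)\le w(\pi):=\prod_{B\in\pi}(|B|/s)^{|B|}.
$$
Together with \eqref{eq:gauss}, this gives
$$
\Phi_{S,F}(y)\le C_1^s\sum_\pi w(\pi)\sup_{x\in H_\pi}\varphi_{2\la}(y-x).
$$
The supremum is the value of $\varphi_{2\la}$ at the component of $y-m$
orthogonal to $H_\pi$, and $1_\cG(y)$ depends only on this component. We
integrate first along the translates of $H_\pi$, whose dimension is at most
$|\pi|+\sqrt p\le2\eta p$. Lemma \ref{le:sec} gives
$$
\int_{\cY\cap\cG}\sup_{x\in H_\pi}\varphi_{2\la}(y-x)\,dy
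\le e^{2\la p}N^{|\pi|+\sqrt p}\,\dE\big[e^{2\la\|W\|^2};\,m+W\in\cG\big].
$$
Since $\dE e^{4\la\|W\|^2}\le e^{8\la p}$, the expectation is at most
$e^{4\la p}\dP(m+W\in\cG)^{1/2}$. Finally, $k^k\le(2e)^k(k-1)!$, and counting
permutations by their cycles yields
$$
\sum_\pi w(\pi)N^{|\pi|}
\le\Big(\frac{2e}s\Big)^s\sum_\pi N^{|\pi|}\prod_{B\in\pi}(|B|-1)!
=\Big(\frac{2e}s\Big)^s\prod_{i=0}^{s-1}(N+i)\le(2e)^se^N.
$$
For small $\eta$, one has $(2eC_1)^se^NN^{\sqrt p}\le e^{\la p}$.
\end{proof}

The last Lemma will prevent mass from escaping to infinity. It does not involve
the constants chosen above. Let $k:=\lfloor\sqrt p\rfloor$. A \emph{labelling}
is an element $\ell$ of $\{0,\dots,k\}^p$. Let $q_\ell$ be the empirical law of
its labels, and $\omega(\ell):=q_\ell^{\otimes p}(\ell)$. There are at most
$(p+1)^{k+1}=e^{o(p)}$ such laws, so that $\sum_\ell\omega(\ell)\le e^{o(p)}$.
For $a\in\dR^k$, put $a_0:=0$ and $a_\ell:=(a_{\ell_1},\dots,a_{\ell_p})$.

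Given $\alpha,\beta,R,M>0$, we call $\ell$ \emph{exceptional} when there are
$a\in\dR^k$ and $b\in\dR^p$ such that
$$
|\{j:|a_{\ell_j}|>M\}|\ge\beta p,\qquad|\mathrm{supp}\,b|\le\alpha p,\qquad
\|X(a_\ell+b)\|\le R\sqrt p.
$$

\begin{lem}[Exceptional labellings]\label{le:exc}
For each $\beta\in(0,1)$ there are $\alpha,c_1>0$, depending only on $\beta$
and $\kappa$, with the following property. For each $R$ there is $M$ such that
the sum of $\omega(\ell)$ over the exceptional labellings is at most
$e^{-c_1p}$.
\end{lem}

\begin{proof}
Let $\gamma:=\min(\beta,\kappa)/4$, let $\alpha\le\gamma\kappa/16$, and let
$L:=KR/\sqrt\alpha$. Fix an empirical law $q$, and draw $\ell$ from
$q^{\otimes p}$. It is enough to bound the probability that $q_\ell=q$ and
$\ell$ is exceptional. Let $a,b$ be witnesses.

Let $t_-$ and $t_+$ be the $\lceil\gamma p\rceil$-th smallest and largest
coordinates of $a_\ell$. If $t_+-t_-\le2L$, then \eqref{eq:stab} applies to
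$a_\ell+b$ and gives
$$
M\sqrt{(\beta-\alpha)p}\le\|a_\ell+b\|\le(KR+2K^2L)\sqrt p,
$$
which is false for large $M$. Hence, with $t:=(t_-+t_+)/2$, the sets
$I_-:=\{i:a_i<t-L\}$ and $I_+:=\{i:a_i>t+L\}$ both have $q$-mass at least
$\gamma$.

Let $J$ consist of the first $\lfloor\kappa p/2\rfloor$ indices. Fix the
support $S$ of $b$, and condition on the labels outside $J$. The vector
$X(a_\ell1_{J^c})$ then lies in a fixed space of dimension at most $k$. Apply
to $X(a_\ell+b)$ the pseudo-inverse of the restriction of $X$ to
$\dR^{J\cup S}$, which has norm at most $K$. We find that $a_\ell1_J+b$ is
within $KR\sqrt p$ of a point $g$ of a fixed space of dimension at most $k$. So
$|a_{\ell_j}-g_j|\le L$ for all but $2\alpha p$ indices $j\in J$. With
$E:=\{j\in J:g_j>t\}$, this gives
\begin{equation}\label{eq:count}
|\{j\in E:\ell_j\in I_-\}|+|\{j\in J\setminus E:\ell_j\in I_+\}|\le2\alpha p.
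\end{equation}
There are at most $3^{k+1}$ pairs $(I_-,I_+)$. The sets $E$ are positivity sets
of a space of functions of dimension at most $k+1$, so there are at most
$(p+1)^{k+1}$ of them by Sauer's lemma. For fixed $E,I_-,I_+$, the left side of
\eqref{eq:count} is a sum of $|J|$ independent indicators, each with mean at
least $\gamma$. By Hoeffding's inequality, \eqref{eq:count} has probability at
most $e^{-\gamma^2|J|/2}$. Take $\alpha$ so small that there are at most
$e^{\gamma^2\kappa p/8}$ sets $S$. The Lemma follows with
$c_1:=\gamma^2\kappa/10$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}, direct part]
The set of sub-probabilities on $\dR$ is compact for the vague topology, which
induces the Prohorov topology on $\Te$. As in \cite{Pf,CC}, it is thus enough
to find, for each sub-probability $\te_0\ne\te^*$, a vague neighborhood $V$ and
$c>0$ such that
\begin{equation}\label{eq:goal}
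\sup_{\te\in V\cap\Te}f_\te(Y)\le e^{-cp}\,\overline f\quad\text{w.o.p.},
\qquad\text{where }\overline f:=\sup_{\te\in\Te}f_\te(Y)\ge f_\nu(Y).
\end{equation}

\emph{Case 1: $\te_0$ is a probability.} Let $\gamma\le1$ and $\cG_S$ be given
by \eqref{eq:sep} for the pair $(\te^*,\te_0)$, and take $\la:=\gamma/100$.
W.o.p., $Y\in\cG_S$ for all $|S|\le\eta p$. Let $\tau:=(\te_0)_h$, and choose
$\ep>0$ with $2\ep^\eta\le e^{-1}$. There is a vague neighborhood $V$ of
$\te_0$ such that $\rho:=(\te_h-\tau)^+$ has mass at most $\ep$ for all
$\te\in V\cap\Te$. Indeed, this mass equals that of $(\tau-\te_h)^+$, which is
continuous in $\te$ by dominated convergence. For such $\te$,
$$
f_{\te_h}(Y)\le\sum_S\int\varphi(Y-Xz)\,
d(\tau^{\otimes S^c}\otimes\rho^{\otimes S})(z).
$$
The terms with $|S|>\eta p$ vanish if $\rho=0$. Otherwise, we compare them with
the same expansion for the midpoint $a^*(\te):=\frac12(\tau+\rho/\rho(\dR))$.
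Their sum is at most
$$
2^p\ep^{\eta p}f_{a^*(\te)}(Y)\le e^{-p}\,\overline f.
$$
The other terms have sum at most $\Psi(Y)$, where
$$
\Psi(y):=\sum_{|S|\le\eta p}1_{\cG_S}(y)
\int_{\dR^{S^c}}\Phi_{S,\{Xz\}}(y)\,d\tau^{\otimes S^c}(z)
$$
does not depend on $\te$. By Lemma \ref{le:free}, Jensen's inequality, the
$S$-invariance of $\cG_S$, and Lemma \ref{le:round},
$$
\int_\cY\Psi\le e^{8\la p}\max_SP_\tau(\cG_S)^{1/2}\le e^{9\la p-\gamma p/4}.
$$
Lemmas \ref{le:round} and \ref{le:emp} now give, w.o.p.\ and for all
$\te\in V\cap\Te$ at once,
$$
f_\te(Y)\le e^{\la p}\big(e^{-p}+e^{12\la p-\gamma p/4}\big)\overline f.
$$
This proves \eqref{eq:goal}.

\emph{Case 2: $\te_0(\dR)<1-2\beta$ for some $\beta>0$.} Let $\alpha,c_1$ be
given by Lemma \ref{le:exc}, and take $\la:=\min(\alpha,\beta^2,c_1)/100$. Let
$R:=R_0+\la^{-1/2}$, and let $M$ be given by that Lemma. There is a vague
neighborhood $V$ of $\te_0$ such that $\te_h(|z|>M)\ge2\beta$ for all
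$\te\in V\cap\Te$.

For such $\te$, let $a_1,\dots,a_k$ be the $k$ points of $h\dZ$ with the
largest $\te_h$-mass. Give the label $i$ to $a_i$, and the label $0$ to the
other points, each of which has mass at most $p^{-1/2}$. Let $q$ be the law of
the label under $\te_h$, and let $\rho$ be the conditional law given the label
$0$. With $S(\ell):=\{j:\ell_j=0\}$,
\begin{equation}\label{eq:expand}
f_{\te_h}(y)=\sum_\ell q^{\otimes p}(\ell)\sum_{b\in(h\dZ)^{S(\ell)}}
\rho^{\otimes S(\ell)}(b)\,\varphi(y-Xa_\ell-Xb).
\end{equation}
Consider first the terms with $|S(\ell)|>\eta p$. Select $\lceil\eta p\rceil$
indices with label $0$, in at most $2^p$ ways, and sum over their values by
means of \eqref{eq:gauss}, the other coordinates being fixed. These terms
contribute at most $(2C_1)^pp^{-\eta p/2}$. By Lemma \ref{le:emp}, this is
w.o.p.\ at most $e^{-p}\,\overline f$.

Now let $|S(\ell)|\le\eta p$ and $y\in\cY$, with $\nu$ regular. We have
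$$
q^{\otimes p}(\ell)=\omega(\ell)\,e^{-p\,\mathbf{Ent}(q_\ell|q)},
$$
where $\mathbf{Ent}$ denotes relative entropy. Suppose that $\ell$ is not
exceptional. There are two possibilities.
\begin{itemize}
\item Fewer than $\beta p$ coordinates of $a_\ell$ exceed $M$ in modulus. Then
the set $\{0\}\cup\{i:|a_i|>M\}$ has $q_\ell$-mass at most $3\beta/2$ and
$q$-mass at least $2\beta$. Pinsker's inequality gives
$\mathbf{Ent}(q_\ell|q)\ge\beta^2/2$.
\item At least $\beta p$ coordinates do. With $\zeta$ as in \eqref{eq:tube},
the vector $b-\zeta$ has at most $\alpha p$ nonzero coordinates, so that
$\|X(a_\ell+b-\zeta)\|>R\sqrt p$. Hence $\|y-Xa_\ell-Xb\|^2\ge p/\la$, and
$\varphi\le e^{-p}\varphi_\la$ at this point.
\end{itemize}
Put $F(\ell):=\{Xa_\ell:a\in\dR^k\}$. The remaining terms of \eqref{eq:expand}
thus have sum at most
$$
\Psi(y):=\sum_{\ell:\,|S(\ell)|\le\eta p}\omega(\ell)
\big(e^{-\beta^2p/2}+1_{\{\ell\text{ exceptional}\}}\big)
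\Phi_{S(\ell),F(\ell)}(y),
$$
which does not depend on $\te$. Lemma \ref{le:free} with $\cG=\dR^n$ and Lemma
\ref{le:exc} give $\int_\cY\Psi\le e^{7\la p}(e^{-\beta^2p/3}+e^{-c_1p})$. By
Lemmas \ref{le:round} and \ref{le:emp}, w.o.p.\ and for all $\te\in V\cap\Te$,
$$
f_\te(Y)\le e^{\la p}
\big(e^{-p}+e^{10\la p}(e^{-\beta^2p/3}+e^{-c_1p})\big)\overline f.
$$
This proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}, converse part]
Assume exponential consistency at $\te$ and at $\te'\ne\te$. Let $U,U'$ be
neighborhoods of these laws at Prohorov distance $\ep>0$ from each other. For
$c>0$, let $\mathcal E$ be the set of $y$ such that every $\tau$ with
$f_\tau(y)\ge e^{-cp}\sup_\Te f_\cdot(y)$ lies in $U$. Define $\mathcal E'$
likewise with $U'$. For small $c$, Markov's inequality shows that w.o.p.\ $X$
is such that $P_\te(\mathcal E)$ and $P_{\te'}(\mathcal E')$ are at least
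$1-e^{-cp}$.

Choose $T$ such that both laws give mass at most $\kappa/8$ to $\{|z|>T\}$. Let
$\gamma<\min(\ep,\kappa/2)$ and $|S|\le\gamma p$. Let $\mathcal D$ be the set
of points $Xz+w$ such that $\|w\|\le2\sqrt p$ and at most $\kappa p/4$
coordinates of $z$ lie outside $[-T,T]$, none of them in $S$. Set
$$
\cG:=(\mathcal E\cap\mathcal D)+X\dR^S,\qquad
\cG':=(\mathcal E'\cap\mathcal D)+X\dR^S.
$$
To make these sets Borel, we first replace the two intersections by
$\sigma$-compact subsets which differ from them by Lebesgue null sets. The
event $\{Y\notin\cG\}$ is independent of $Z_S$. We may thus condition on
$\{\max_{j\in S}|Z_j|\le T\}$, which has probability at least $2^{-|S|}$. This
gives $P_\te(\cG^c)\le2^{|S|}e^{-c'p}$, with $c'>0$ free of $\gamma$, and
similarly for $\te'$ and $\cG'$. It remains to show that
$\cG\cap\cG'=\emptyset$ for small $\gamma$.

Otherwise, $y'=y+Xb$ for some $y\in\mathcal E\cap\mathcal D$,
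$y'\in\mathcal E'\cap\mathcal D$ and $b\in\dR^S$. Write $y=Xz+w$ and
$y'=Xz'+w'$. Inequality \eqref{eq:stab} for $z+b-z'$ gives
$\|b\|\le C\sqrt p$, with $C$ free of $\gamma$. Let
$\mu:=(1-\gamma)\delta_0+\gamma\mathcal N(0,1/\gamma)$, and let $\xi$ be
standard Gaussian on $\dR^S$. The relative entropy of the law of $b+\xi$ with
respect to $\mu^{\otimes p}$ is at most
$$
p\log\frac1{1-\gamma}+\frac32|S|\log\frac1\gamma
+\frac\gamma2\big(|S|+\|b\|^2\big).
$$
Moreover, $\dE\log\varphi(r-X\xi)\ge\log\varphi(r)-K^2|S|/2$ for every $r$. For
small $\gamma$, Jensen's inequality therefore gives
$$
f_{\tau*\mu}(y')\ge e^{-cp/4}f_\tau(y)\qquad\text{for all }\tau\in\Te.
$$
The same holds with $y$ and $y'$ exchanged, so that
$\sup_\Te f_\cdot(y)\ge e^{-cp/4}\sup_\Te f_\cdot(y')$. Take $\tau$ with
$f_\tau(y)\ge e^{-cp/2}\sup_\Te f_\cdot(y)$. Then $\tau\in U$ and
$\tau*\mu\in U'$. These two laws are at distance at most $\gamma<\ep$, a
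contradiction.
\end{proof}

\end{document}
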